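# A Square-Root Threshold for the Weights of a Viscosity Method for Finite Families of Fixed Point Problems and Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The viscosity method of Husain and Singh mixes finitely many nonexpansive mappings with weights of bounded variation. We ask when its convergence can be strengthened to a bound on the number of ε-jumps of the iterates that is uniform over all normalized problems in Hilbert spaces. We assume that the viscosity steps \(a_p\) decrease to zero with \(1/a_{p+1}-1/a_p\) bounded, that the weights stay away from 0 and 1, and that the relaxation parameters have bounded variation and stay away from 1. A uniform bound exists if the variation of the weights after step \(p\) is \(O(\sqrt{a_p})\). For monotone weights this condition is also necessary. When it fails, the jump count of a single linear problem can exceed any prescribed nonincreasing function of ε, although convergence remains uniformly metastable. For power-law parameters we find the exact worst-case order of the number of jumps in \(n\) steps. For monotone weights and sufficiently large harmonic steps, the same threshold decides whether the \(O(1/p)\) rate of asymptotic regularity holds.

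## 1. Introduction

In what follows, \(\mathcal H\) is a real Hilbert space, \(W\subset\mathcal H\) is nonempty, closed and convex, and \(P_W\) is the metric projection. A mapping \(S\) is nonexpansive if it is 1-Lipschitz, and \(\operatorname{Fix}S\) is its fixed point set. For a mapping \(F\), we write \(\operatorname{VI}(W,F)\) for the set of \(t\in W\) with \(\langle Ft,s-t\rangle\ge0\) for all \(s\in W\).

Halpern [1] obtained strong convergence to a fixed point by adding a vanishing anchor, and Moudafi [2] replaced the anchor by a contraction \(g\). Marino and Xu [3] added a strongly positive operator \(G\):
\[
s_{p+1}=a_p\zeta g(s_p)+(I-a_pG)Ss_p .
\]
Takahashi and Toyoda [4] treated a fixed point problem together with a variational inequality. Husain and Singh [5] combined these ideas for finite families, using the nested averages
\[
t_{p,0}=s_p,\qquad t_{p,l}=b_{p,l}S_ls_p+(1-b_{p,l})t_{p,l-1}\quad(1\le l\le M).\tag{1}
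\]
Their convergence theorem assumes that the weights have bounded variation. In the notation
\[
\beta_p=\sum_{l=1}^M|b_{p+1,l}-b_{p,l}|,\qquad V_p=\sum_{q\ge p}\beta_q,
\]
this says that \(V_p\to0\).

Methods of this kind have no rate of norm convergence valid for all problems. A natural substitute is a uniform bound on the number of ε-jumps, or fluctuations, such as that of Jones, Ostrovskii and Rosenblatt [6] for ergodic averages. A weaker substitute is a uniform rate of metastability. The two notions were compared and separated by Kohlenbach and Safarik [7] and by Avigad and Rute [8]. For Halpern and viscosity iterations, rates of metastability are due to Kohlenbach [9], Körnlein [10], Kohlenbach and Pinto [11], and Dumitru and Leuştean [12]. The papers [10, 11] cover families of mappings.

We show that, for the method of [5], the passage from metastability to a jump bound is governed by the condition
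\[
V_p=O(\sqrt{a_p}).\tag{H}
\]
Under the standing conditions (C1)–(C3) of Section 3, we prove the following.

* Condition (H) gives a uniform jump bound (Theorem 5).
* For monotone weights, failure of (H) rules out every such bound, already for linear mappings and \(M=1\) (Theorem 6). Uniform metastability still holds (Theorem 13).
* For \(a_p=A(p+p_0)^{-\lambda}\) and nonconstant weights \(b_l+e_lp^{-\kappa}\) with \(0<2\kappa<\lambda\le1\), the worst-case number of ε-jumps in \(n\) steps has order \(n^{\lambda/2-\kappa}\) for each small ε (Theorem 11).
* For monotone weights and sufficiently large harmonic steps, \(\|s_{p+1}-s_p\|=O(1/p)\) holds for every problem exactly when (H) holds (Theorem 12).

To our knowledge, neither the threshold nor the failure of jump bounds under these classical hypotheses was known. The threshold differs from those in [13], which concern convergence itself when resolvent parameters vanish. Here no weight vanishes and the iterates always converge.

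## 2. Preliminaries

**Definition 1.** A mapping \(F\) is α-inverse strongly monotone if
\[
\langle Fx-Fy,x-y\rangle\ge\alpha\|Fx-Fy\|^2\quad\text{for all }x,y.
\]

For \(0<\theta<2\alpha\), the mapping \(P_W(I-\theta F)\) is then nonexpansive with fixed point set \(\operatorname{VI}(W,F)\). If \(U\) is nonexpansive, \(I-U\) is \(\frac12\)-inverse strongly monotone.

**Definition 2.** The number \(J_\varepsilon(s)\) of ε-jumps of \((s_p)\) is the supremum of those \(N\) for which there are indices
\[
p_1<q_1\le p_2<q_2\le\dots\le p_N<q_N,\qquad \|s_{q_i}-s_{p_i}\|>\varepsilon .
\]
We write \(J_\varepsilon(s;n)\) when \(q_N\le n\) is required.

If the indices are split into \(N\) intervals, at most \(N-1\) of the pairs \((p_i,q_i)\) have their ends in different intervals.

The next lemma uses the idea of freezing the contraction and iterating, which appears in the metastability arguments of [10, 11].

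**Lemma 3.** Let \(\Gamma:\mathcal H\to\mathcal H\) be 2-Lipschitz and μ-strongly monotone, with \(0<\mu\le1\) and \(\|\Gamma0\|\le1\). Let \(D_0\supset D_1\supset\cdots\) be closed convex subsets of the closed unit ball containing 0, and let \(z_k\) be the point of \(\operatorname{VI}(D_k,\Gamma)\). For \(0<\delta\le1\), the indices can be split into at most \(\exp(C\log^2(2/\delta))\) intervals on each of which \((z_k)\) has diameter at most δ. Here \(C\) depends only on μ.

*Proof.* The mapping \(f=I-\frac\mu4\Gamma\) is a contraction with constant \(\kappa_0=\sqrt{1-\mu^2/4}\), and \(z_k=P_{D_k}f(z_k)\). Suppose \(\|z_k-v\|\le e\) on an interval, where \(\|v\|\le1\). Put \(y_k=P_{D_k}f(v)\). On that interval \(\|z_k-y_k\|\le\kappa_0e\), and
\[
\|y_j-y_k\|^2\le\|f(v)-y_k\|^2-\|f(v)-y_j\|^2\qquad(j<k).
\]
Since \(\|f(v)-y_k\|\le\|f(v)\|\le2\), the interval splits into at most \(1+4/\eta^2\) subintervals on each of which \(y_k\) stays within η of its first value \(v'\). There \(\|z_k-v'\|\le\kappa_0e+\eta\).

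Start with \(v=0\) and \(e=1\), take \(\eta=(1-\kappa_0)\delta/4\), and repeat \(n\) times, where \(n\) is least with \(\kappa_0^n\le\delta/4\). The final radius is at most \(\delta/2\), and there are at most \((1+4/\eta^2)^n\) intervals. ∎

## 3. Main Results

**Algorithm 4.** Fix \(M\ge1\) and numbers \(0<\theta_l<2\alpha_l\) and \(0\le\tau<\gamma\le1\). Put \(\mu=\gamma-\tau\). A *problem* consists of \(\mathcal H\), \(W\), a starting point \(s_1\), and the following mappings of \(\mathcal H\) into itself:

* nonexpansive \(S_l\) and \(\alpha_l\)-inverse strongly monotone \(F_l\), \(1\le l\le M\), with \(\mathcal F=\bigcap_l(\operatorname{Fix}S_l\cap\operatorname{VI}(W,F_l))\ne\emptyset\);
* a τ-Lipschitz mapping \(g\);
* a self-adjoint linear operator \(G\) with \(\gamma I\le G\le I\).

With \(t_{p,M}\) given by (1), set
\[
s_{p+1}=a_pg(s_p)+c_ps_p+\big((1-c_p)I-a_pG\big)Qt_{p,M},\qquad Q=\frac1M\sum_{l=1}^MP_W(I-\theta_lF_l).\tag{2}
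\]

This is the method of [5], with ζ absorbed into \(g\) and \(a_p\) rescaled so that \(\|G\|\le1\). The last step in [5] leaves the index \(l\) free. We use \(t_{p,M}\) and the average \(Q\), and for \(M=1\) there is no ambiguity. The mappings are defined on all of \(\mathcal H\) because (2) need not preserve \(W\).

We always assume the following conditions, which imply conditions (i)–(iv) of [5].

**(C1)** \(a_p>0\) is nonincreasing, \(a_p\to0\), and \(K:=\sup_p(1/a_{p+1}-1/a_p)<\infty\).

**(C2)** \(0\le c_p\le1-a_p\), \(\ \bar c:=\sup_pc_p<1\), and \(\sum_p|c_{p+1}-c_p|<\infty\).

**(C3)** \(0<\inf b_{p,l}\le\sup b_{p,l}<1\) and \(V_1<\infty\).

The fixed numbers and these sequences are the *parameters*. The letters \(C,c\) denote positive constants that depend only on the parameters and may change from line to line.

A problem is *normalized* if some \(s^*\in\mathcal F\) satisfies \(\|s_1-s^*\|\le1\) and \(\|g(s^*)-Gs^*\|\le\mu\). Every problem becomes normalized after rescaling the norm. A problem is *linear* if \(W=\mathcal H\), \(G=I\), \(g\) is constant, \(s_1=0\), and all \(S_l,F_l\) are linear. The weights are *monotone* if each sequence \((b_{p,l})_p\) is monotone, in a direction that may depend on \(l\).

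**Theorem 5.** Assume (C1)–(C3) and (H). Every normalized problem satisfies
\[
J_\varepsilon(s)\le\exp\big(C\log^2(2/\varepsilon)\big)\qquad(0<\varepsilon\le1).
\]

**Theorem 6.** Assume (C1)–(C3). Suppose that the weights are monotone and (H) fails. Then there is \(\varepsilon_0>0\) such that:

(a) \(J_{\varepsilon_0}(s)\) is unbounded over normalized linear problems;

(b) for every nonincreasing \(N:(0,\infty)\to[0,\infty)\), some normalized linear problem in a separable Hilbert space has \(J_\varepsilon(s)\ge N(\varepsilon)\) for all \(\varepsilon\le\varepsilon_0/2\).

### The upper bound

Consider a normalized problem. Translate \(s^*\) to 0, replacing \(g\) by \(g(\cdot+s^*)-Gs^*\), and let \(\mathbb B\) be the closed unit ball. Put \(S_0=I\), \(b_{p,0}=1\), and
\[
w_{p,l}=b_{p,l}\prod_{j>l}(1-b_{p,j}),\qquad T_p=Q\circ\sum_{l=0}^Mw_{p,l}S_l .
\]
Then \(s_{p+1}=\Phi_ps_p\), where
\[
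\Phi_px=c_px+(1-c_p)T_px+a_p\big(g(x)-GT_px\big).
\]
Since \(\|(1-c_p)I-a_pG\|\le1-c_p-\gamma a_p\), the mapping \(\Phi_p\) is a \((1-\mu a_p)\)-contraction. Each of \(\Phi_p,T_p,S_l,g,G\) maps \(\mathbb B\) into itself. By (C1), \(a_p/a_{p+1}\le1+Ka_p\), so
\[
\exp\Big(-\sum_{m\le p<n}a_p\Big)\le(a_n/a_m)^{1/K}.\tag{3}
\]

Write \(r(x)=\max_l\|x-S_lx\|\). The partial averages (1) formed from \(x\) lie within \(r(x)\) of \(x\). Induction on \(l\) therefore gives
\[
\|T_px-T_qx\|\le2r(x)\sum_l|b_{p,l}-b_{q,l}|.\tag{4}
\]
The \(w_{p,l}\) sum to 1 and are bounded away from 0. Apply the identity
\[
\Big\|\sum_lw_ly_l\Big\|^2=\sum_lw_l\|y_l\|^2-\sum_{j<l}w_jw_l\|y_j-y_l\|^2
\]
with \(y_l=S_lx\). This gives the familiar square-root estimate (compare [14])
\[
r(x)^2\le C\big(\|x\|^2-\|T_px\|^2\big)\le C\|x-T_px\|\qquad(x\in\mathbb B).\tag{5}
\]

For any orbit \(x_{p+1}=\Phi_px_p\) in \(\mathbb B\), put \(d_p=\|x_{p+1}-x_p\|\). Then
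\[
(1-\bar c)\|x_p-T_px_p\|\le d_p+2a_p.\tag{6}
\]
Moreover,
\[
\begin{aligned}
\Phi_{p+1}x-\Phi_px={}&(a_{p+1}-a_p)(g(x)-GT_px)+(c_{p+1}-c_p)(x-T_px)\\
&+\big((1-c_{p+1})I-a_{p+1}G\big)(T_{p+1}x-T_px).
\end{aligned}
\]
Together with (4)–(6), this yields
\[
d_{p+1}\le(1-\mu a_{p+1})d_p+2(a_p-a_{p+1})+C|c_{p+1}-c_p|(d_p+a_p)+C\beta_p\sqrt{d_p+a_p}.\tag{7}
\]

We compare \((s_p)\) with restarted orbits. For \(m\ge2\), let \((x_p^m)_{p\ge m}\) be the orbit with \(x_m^m=0\), and let \(x^1_p=s_p\). Put \(\omega_m=a_m+V_m^2\), which is nonincreasing and tends to 0.

**Lemma 7.** For \(p\ge m\),
\[
\|s_p-x_p^m\|\le(a_p/a_m)^{\mu/K},\qquad\|x_p^m-T_px_p^m\|\le C\omega_m.\tag{8}
\]
For \(n>m\), with all sums taken over \(m\le p<n\),
\[
\sum\|x^m_{p+1}-x^m_p\|\le\frac C{a_n}\Big(a_m+\min\Big\{V_m^2,\ \Big(\sum\beta_p^2\Big)^{1/2}\Big(\sum a_p\Big)^{1/2}\Big\}\Big).\tag{9}
\]

*Proof.* The first bound follows from contraction and (3). Write \(x_p=x_p^m\) and \(X=a_m+\sum\beta_pr(x_p)\). Note that \(d_m\le Ca_m\).

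In (7), keep the last term in its original form \(2\beta_pr(x_p)\). The discrete Gronwall inequality and (C2) give \(\max_{m\le p\le n}d_p\le CX\). Summing the same inequality then gives \(a_n\sum d_p\le CX\).

By (5) and (6), \(X\le a_m+CV_m\sqrt X\), and hence \(X\le C\omega_m\). This proves the rest of (8) and the first alternative in (9).

For the second alternative, use \(\|v+w\|^2\le\|v\|^2+2\langle w,v+w\rangle\) to get
\[
\|x_{p+1}\|^2\le c_p\|x_p\|^2+(1-c_p)\|T_px_p\|^2+4a_p .
\]
Summing and using (5) gives \(\sum r(x_p)^2\le C(\|x_m\|^2+\sum a_p)\le C\sum a_p\). Now apply the Cauchy–Schwarz inequality to the sum in \(X\). ∎

**Proposition 8.** Let \(0<\varepsilon\le1\). There are integers \(1=m_0<m_1<\cdots\), depending only on ε and the parameters, with the following properties.

(a) \((a_{m_{k+1}}/a_{m_k})^{\mu/K}\le\varepsilon/4\) for all \(k\).

(b) For each normalized problem, the indices split into at most \(\exp(C\log^2(2/\varepsilon))\) intervals. Each is either a cell \([m_k,m_{k+1})\) or an interval on which \((s_p)\) has diameter at most ε.

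(c) If (H) holds, then \(a_{m_k}/a_{m_{k+1}}\le(2/\varepsilon)^C\) for all \(k\).

*Proof.* Put \(\delta=c_*\varepsilon^2\), where \(c_*\le1/4\) is fixed below. Let \(m_{k+1}\) be the least \(m>m_k\) such that
\[
(a_m/a_{m_k})^{\mu/K}\le\delta,\qquad\sqrt{\omega_q\omega_m}\le\delta a_q\quad\text{for all }q\le m_k.\tag{10}
\]
This gives (a). Under (H) we have \(\omega_q\le Ca_q\), so (10) holds as soon as \(a_m/a_{m_k}\le\delta^C\). Minimality and \(a_p/a_{p+1}\le1+K\) give (c).

Next, let \(m=m_{k+1}\), \(p\ge m\) and \(q\le m_k\). By (4), (5), (8) and (10),
\[
\|x_p^m-T_qx_p^m\|\le C(\omega_m+V_q\sqrt{\omega_m})\le C_1\delta a_q,\tag{11}
\]
where \(C_1\) does not depend on δ. Define
\[
D_k=\{y\in\mathbb B:\ \|T_qx-y\|^2\le\|x-y\|^2+4C_1\delta a_q\ \text{ for all }x\in\mathbb B,\ q\le m_k\}.
\]
The inequalities are affine in \(y\). Thus the \(D_k\) are closed, convex and decreasing, and they contain 0. By (11) and nonexpansiveness, \(D_k\) contains the whole orbit \(x^{m_{k+1}}\). Let \(z_k\) be as in Lemma 3 with \(\Gamma=G-g\).

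Fix \(k\), write \(x_p=x_p^{m_{k+1}}\) and \(y=z_{k+3}\), and let \(m_{k+1}\le p<m_{k+3}\). By (10), \(\omega_{m_{k+1}}\le\delta\). Hence both \(\|x_p-T_px_p\|\) and \(\|x_{p+1}-x_p\|\) are at most \(C\delta\). Since \(y\in D_{k+3}\),
\[
\begin{aligned}
\|x_{p+1}-y\|^2&\le\|x_p-y\|^2+4C_1\delta a_p+2a_p\langle g(x_p)-GT_px_p,x_{p+1}-y\rangle\\
&\le\|x_p-y\|^2-2a_p\langle\Gamma x_p,x_p-y\rangle+C\delta a_p .
\end{aligned}
\]
Since \(x_p\in D_k\), we have \(\langle\Gamma z_k,x_p-z_k\rangle\ge0\). Therefore
\[
\langle\Gamma x_p,x_p-y\rangle\ge\mu\|x_p-y\|^2+\langle\Gamma y,x_p-y\rangle\ge\mu\|x_p-y\|^2-C\|y-z_k\|.
\]
It follows that
\[
\|x_{p+1}-y\|^2\le(1-\mu a_p)\|x_p-y\|^2+Ca_p(\delta+\|y-z_k\|).
\]
Iterating, and using (3), (8) and (10), we obtain
\[
\|s_p-z_{k+3}\|^2\le C(\delta+\|z_{k+3}-z_k\|)\qquad(m_{k+2}\le p<m_{k+3}).\tag{12}
\]

Let \(I\) be one of the intervals supplied by Lemma 3. The cells \([m_j,m_{j+1})\) with \(j-2\in I\) and \(j+1\in I\) form one interval. By (12), \((s_p)\) has diameter at most \(C\sqrt\delta\) on it, and this is at most ε if \(c_*\) is small enough. At most three other cells have \(j\in I\). This proves (b). ∎

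The last interval in (b) is infinite, so it is not a cell. Thus \((s_p)\) converges strongly, with or without (H).

*Proof of Theorem 5.* By Proposition 8(b), it suffices to bound the number of jumps inside one cell \([m_k,m_{k+1})\). Put \(m=m_{k-1}\), or \(m=1\) if \(k=0\). On the cell, \(\|s_p-x_p^m\|\le\varepsilon/4\), so each ε-jump of \(s\) is an \(\varepsilon/2\)-jump of \(x^m\). By (9), (H) and Proposition 8(c), there are at most
\[
\frac{C\omega_m}{\varepsilon\,a_{m_{k+1}}}\le(2/\varepsilon)^C
\]
such jumps. ∎

### The lower bound

In the following example, the variational inequality step moves a signal along a line, and the fixed point step rotates its phase in proportion to the current weight. The iterate thus records the recent weights. Rotations through an angle of order \(\sqrt a\) lose norm only at rate \(a\) when averaged. Over \(1/a\) steps they turn a change Δ in the weight into a phase change of order \(\Delta/\sqrt a\).

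**Proposition 9.** Suppose that, for some \(l\ge1\), \(w_{p,l}=v_p+O(\sqrt{a_p})\) with \((v_p)\) monotone. There are \(\varepsilon_0,c>0\) with the following property. For every sufficiently large \(m\) and every \(n>m\) with \(a_n\ge a_m/4\), some normalized linear problem in a separable space has at least
\[
c\,\frac{|v_n-v_m|}{\sqrt{a_m}}-1
\]
\(\varepsilon_0\)-jumps with indices in \([m,2n]\).

*Proof.* Write \(a=a_m\) and \(w_p=w_{p,l}\). A number \(\eta\in(0,1)\) will be fixed at the end. Constants may depend on \((v_p)\), but not on \(\eta,m,n\). Put
\[
\nu=\min_j\frac{\theta_j}{2\alpha_j},\quad h=\frac{12Ka}{(1-\bar c)\nu},\quad\psi=\eta\sqrt a,\quad j_0=\Big\lfloor\frac1{2Ka}\Big\rfloor,\quad n'=n+j_0 .
\]
Take \(m\) so large that \(h\le1/2\) and \(a<\min\{\eta^2,1/4,a_1/2,1/(12K)\}\). Then \(a\le\psi\le\eta^2\). Condition (C1) gives \(m-j_0\ge1\), hence \(n'\le2n\), and
\[
a_p\ge a/5\quad(p\le n'),\qquad a_p\le2a\quad(p\ge m-j_0).\tag{13}
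\]

*Step 1: the problem.* Regard \(\mathcal H=L^2(\mathbb R\times[0,1];\mathbb C)\) as a real Hilbert space, with variables \((\xi,y)\). Fix a smooth nondecreasing χ that equals 0 on \((-\infty,0]\) and 1 on \([1,\infty)\). Fix a smooth \(u=u(\xi)\ge0\) that is supported in \([-3,0]\), is positive on \([-2,-1]\), and has \(\|u\|\le\mu\). Define the linear isometries
\[
(U^tf)(\xi,y)=f(\xi-t,y),\qquad(E^kf)(\xi,y)=e^{iky\chi(\xi)}f(\xi,y).
\]
Consider the linear problem with
\[
g\equiv u,\qquad S_l=E^\psi,\qquad S_j=I\ \ (j\ne l),\qquad F_j=\frac\nu{\theta_j}(I-U^h)\ \ (1\le j\le M).
\]
Each \(F_j\) is \(\alpha_j\)-inverse strongly monotone, and the problem is normalized with \(s^*=0\). Here
\[
T_p=\big((1-\nu)I+\nu U^h\big)\big((1-w_p)I+w_pE^\psi\big).
\]

*Step 2: an explicit approximation.* We use the standard consistency and stability argument for difference schemes. Put \(h_p=(1-c_p)\nu h\) and \(\psi_p=(1-c_p)w_p\psi\), and define
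\[
Y_1=0,\qquad Y_{p+1}=a_pu+(1-a_p)U^{h_p}E^{\psi_p}Y_p .
\]
Then \(\|Y_p\|\le1\). With \(\partial=\partial/\partial\xi\),
\[
\begin{aligned}
\|\partial Y_{p+1}\|&\le(1-a_p)\|\partial Y_p\|+C(a_p+\psi),\\
\|\partial^2Y_{p+1}\|&\le(1-a_p)\|\partial^2Y_p\|+C(a_p+\psi+\psi\|\partial Y_p\|).
\end{aligned}
\]
By (13) and \(\psi\ge a\), we get \(\|\partial Y_p\|\le C\psi/a\) and \(\|\partial^2Y_p\|\le C\psi^2/a^2\) for \(p\le n'\).

Let \(f=Y_p\) with \(p\le n'\), and let \(0\le t\le h\) and \(0\le k\le\psi\). Since \(h\le Ca\),
\[
\|(U^t-I)(E^k-I)f\|\le t\|\partial((E^k-I)f)\|\le C\psi^2 .
\]
Taylor's formula for \(U^tf\) and \(E^kf\) now gives, in norm,
\[
U^tE^kf=f-t\,\partial f+iky\chi f+O(\psi^2)=f+O(\psi).\tag{14}
\]
The operator \(c_pI+(1-c_p)T_p\) is a convex combination of operators \(U^tE^k\) in which \(t\) has mean \(h_p\) and \(k\) has mean \(\psi_p\). Hence (14) gives
\[
\|\Phi_pY_p-Y_{p+1}\|\le C(\psi^2+a_p\psi)\le C\eta^2a_p .
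\]
For this problem \(\Phi_p\) is a \((1-a_p)\)-contraction. Therefore
\[
\|s_p-Y_p\|\le C\eta^2\qquad(p\le n').\tag{15}
\]

*Step 3: amplitude and phase.* Put \(\sigma_p=\sum_{q<p}h_q\). Then \(Y_p=\rho_p(\xi)e^{iy\varphi_p(\xi)}\), where
\[
\rho_p(\xi)=\sum_{q<p}a_q\prod_{q<j<p}(1-a_j)\;u(\xi-\sigma_p+\sigma_{q+1}),\qquad
\varphi_p(\xi)=\sum_{q<p}\psi_q\,\chi(\xi-\sigma_p+\sigma_q).
\]
This follows by induction, because every \(\varphi_p\) vanishes on the support of \(u\).

From now on let \(m\le p\le n'\) and \(2\le\xi\le3\). Since \(12Ka\le h_q\le h\), we have \(\sigma_p-\sigma_{p-j_0}>5\). Thus at least \(1/(2h)\) indices \(q\ge p-j_0\) satisfy \(\xi-\sigma_p+\sigma_{q+1}\in[-2,-1]\). For these, (13) gives \(a_q\ge a/5\), and the product is at least \((1-2a)^{j_0}\ge e^{-2/K}\). Consequently
\[
\rho_p(\xi)\ge\rho_*>0,\tag{16}
\]
with \(\rho_*\) independent of \(\eta,m,n\).

Put \(\Omega=\psi/(\nu h)\), which is a constant multiple of \(\eta/\sqrt a\). Then \(\psi_q=\Omega h_qw_q\). Define \(v(\sigma)=v_q\) for \(\sigma_q\le\sigma<\sigma_{q+1}\). Only indices with \(\sigma_p-\sigma_q<3\) contribute to \(\varphi_p(\xi)\). Replacing \(w_q\) by \(v_q\) in these terms costs \(O(\Omega\sqrt a)=O(1)\). Replacing the resulting sum by an integral costs \(O(\Omega h)=O(1)\), since χ is Lipschitz. Hence
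\[
\Big|\varphi_p(\xi)-\Omega\int_0^3\chi(\xi-t)\,v(\sigma_p-t)\,dt\Big|\le C_2.\tag{17}
\]

*Step 4: counting jumps.* Let \(\Theta_p=\Omega\int_0^1v(\sigma_p-t)\,dt\). The function \(v\) is monotone, \(\chi\ge0\), and \(\chi(\xi-t)=1\) for \(0\le t\le1\). So (17) implies
\[
|\varphi_q(\xi)-\varphi_p(\xi)|\ge|\Theta_q-\Theta_p|-2C_2\qquad(m\le p<q\le n').
\]
The sequence \((\Theta_p)\) is monotone with steps \(O(\Omega h)=O(1)\). Since \(\sigma_{n'}\ge\sigma_n+1\), we also have \(|\Theta_{n'}-\Theta_m|\ge\Omega|v_n-v_m|\). We can therefore choose \(m=p_0<\dots<p_N\le n'\) with
\[
N\ge c\,\Omega|v_n-v_m|-1,\qquad|\Theta_{p_{i+1}}-\Theta_{p_i}|\ge2C_2+2 .
\]
For consecutive chosen indices \(p,q\), the difference \(\Delta=\varphi_q(\xi)-\varphi_p(\xi)\) has \(|\Delta|\ge2\). By (16),
\[
\int_0^1|Y_q-Y_p|^2\,dy=\rho_p^2+\rho_q^2-2\rho_p\rho_q\frac{\sin\Delta}\Delta\ge\rho_p\rho_q\ge\rho_*^2 .
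\]
Integrating over \(2\le\xi\le3\) gives \(\|Y_q-Y_p\|\ge\rho_*\). Finally, fix η so that the error in (15) is less than \(\rho_*/4\), and take \(\varepsilon_0=\rho_*/2\). ∎

*Proof of Theorem 6.* Let \(b_{\infty,l}=\lim_pb_{p,l}\). By monotonicity, \(V_p=\sum_l|b_{p,l}-b_{\infty,l}|\). Choose the largest \(l\) for which \(b_{p,l}-b_{\infty,l}\) is not \(O(\sqrt{a_p})\). Proposition 9 applies with
\[
v_p=b_{p,l}\prod_{j>l}(1-b_{\infty,j}).
\]

Suppose that \(|v_n-v_m|/\sqrt{a_m}\) were bounded over the pairs \((m,n)\) allowed there. Starting from a large \(p\), pass repeatedly to the first index at which the viscosity step has at least halved. Since \(a_{q+1}/a_q\to1\), consecutive indices form allowed pairs. Summing gives
\[
|v_p-v_\infty|\le C\sqrt{a_p}\sum_{k\ge0}2^{-k/2},
\]
contrary to the choice of \(l\). This proves (a).

For (b), choose for each \(k\ge1\) one of these problems with \(J_{\varepsilon_0}\ge N(2^{-k-1}\varepsilon_0)\). Form their orthogonal sum, multiplying the anchor \(u\) of the \(k\)th problem by \(2^{-k}\). The sum is a normalized linear problem, and its \(k\)th component is \(2^{-k}\) times the \(k\)th orbit. Thus for \(2^{-k-1}\varepsilon_0<\varepsilon\le2^{-k}\varepsilon_0\),
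\[
J_\varepsilon(s)\ge N(2^{-k-1}\varepsilon_0)\ge N(\varepsilon).\qquad∎
\]

**Remark 10.** Taking \(N(\varepsilon)=e^{1/\varepsilon}\) gives a convergent orbit whose \(q\)-variation is infinite for every finite \(q\).

Monotonicity cannot simply be omitted from Theorem 6. Let all weights equal \(1/2\), except that \(b_{p_k,1}=1/2+2^{-k-2}\) at isolated indices with \(a_{p_k}\le8^{-k}\). Then (H) fails. By (4) and contraction, however, the distance to the orbit with constant weights tends to zero uniformly over normalized problems. A uniform jump bound therefore follows from Theorem 5.

## 4. Numerical Example

For power-law parameters, the estimates of Section 3 match.

**Theorem 11.** Let \(a_p=A(p+p_0)^{-\lambda}\) with \(A>0\), \(p_0\ge0\) and \(0<\lambda\le1\). Let \(b_{p,l}=b_l+e_lp^{-\kappa}\) with \(\kappa>0\) and some \(e_l\ne0\). Assume (C2) and (C3), and take suprema over normalized problems.

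(a) If \(\kappa\ge\lambda/2\), then \(\sup J_\varepsilon(s)<\infty\) for every \(\varepsilon>0\).

(b) If \(\kappa<\lambda/2\), then for each sufficiently small fixed \(\varepsilon>0\),
\[
\sup J_\varepsilon(s;n)=\Theta\big(n^{\lambda/2-\kappa}\big)\qquad(n\to\infty).
\]

*Proof.* Condition (C1) holds, and (a) follows from Theorem 5.

For the lower bound in (b), take the largest \(l\) with \(e_l\ne0\). Then \(v_p=w_{p,l}\) is monotone. Apply Proposition 9 to the pair \((m,2m)\) with \(m=\lfloor n/4\rfloor\).

For the upper bound, choose an integer \(P\ge2\) such that \((a_{P^{k+1}}/a_{P^k})^{\mu/K}\le\varepsilon/4\) for all \(k\ge0\). For \(k\ge1\), compare \(s\) on \([P^k,P^{k+1})\) with \(x^m\), where \(m=P^{k-1}\). Since \(\beta_p\le Cp^{-\kappa-1}\), (8) and the second alternative in (9) bound the number of ε-jumps in this interval by
\[
C_\varepsilon m^\lambda\big(m^{-\lambda}+m^{-\kappa-1/2}m^{(1-\lambda)/2}\big)\le C_\varepsilon m^{\lambda/2-\kappa}.
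\]
Summing over \(P^k\le n\) gives a geometric series. The first interval and the jumps between intervals add only \(O(\log n)\). ∎

As an illustration, take \(M=1\) and the values \(a_p=c_p=1/(2p)\) used in the numerical example of [5]. All four choices in Table 1 satisfy conditions (i)–(iv) of [5] and have the same limiting weight. The entries follow from Theorem 11; no simulation is involved.

**Table 1.** Worst-case number of ε-jumps in \(n\) steps, for small fixed ε.

| \(b_{p,1}\) | Order |
|---|---|
| \(\frac12+\frac14p^{-2}\) | bounded |
| \(\frac12+\frac14p^{-1/2}\) | bounded |
| \(\frac12+\frac14p^{-1/3}\) | \(n^{1/6}\) |
| \(\frac12+\frac14p^{-1/10}\) | \(n^{2/5}\) |

## 5. Application

For a fixed mapping and suitable harmonic steps, Sabach and Shtern [15] proved that \(\|s_{p+1}-s_p\|=O(1/p)\); see [16] for extensions to other Halpern-type methods. With varying weights, the usual estimate bounds \(r(x)\) in (4) by a constant and preserves this rate when \(V_p=O(1/p)\). The sharp condition is weaker.

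**Theorem 12.** Let \(a_p=A/(p+p_0)\) with \(p_0\ge0\) and \(A\mu>1\), and assume (C2) and (C3).

(a) If \(V_p=O(p^{-1/2})\), then \(\|s_{p+1}-s_p\|\le C/p\) for every normalized problem.

(b) If the weights are monotone and \(V_p\ne O(p^{-1/2})\), then some normalized linear problem has \(\sup_pp\|s_{p+1}-s_p\|=\infty\).

*Proof.* (a) Here \(K=1/A<\mu\). Put \(z_p=1+\|s_{p+1}-s_p\|/a_p\). Dividing (7) by \(a_{p+1}\) and using \(a_p/a_{p+1}=1+Ka_p\) gives
\[
z_{p+1}\le\big(1-(\mu-K)a_p+C|c_{p+1}-c_p|\big)z_p+Ca_p+C\frac{\beta_p}{\sqrt{a_p}}\sqrt{z_p}.
\]
Let \(Z=\max_{p\le n}z_p\). Iterating, and using (3) and (C2), we get for \(j\le n\)
\[
z_j\le C+C\sqrt Z\sum_{p<j}\frac{\beta_p}{\sqrt{a_p}}\Big(\frac{a_j}{a_p}\Big)^{(\mu-K)/K}.
\]
Group the indices according to \(2^ka_j\le a_p<2^{k+1}a_j\). By (H), the sum of \(\beta_p/\sqrt{a_p}\) over each group is at most \(C\). The displayed sum is therefore bounded by a convergent geometric series. Hence \(Z\le C+C\sqrt Z\), and so \(Z\le C\).

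(b) The proof of Theorem 6 gives linear problems with arbitrarily many \(\varepsilon_0\)-jumps in intervals \([m,2n]\) with \(a_n\ge a_m/4\). On such intervals \(\sum1/p\le C\). Thus for each \(k\) one of these problems has \(\sup_pp\|s_{p+1}-s_p\|\ge4^k\). Take their orthogonal sum with the anchors multiplied by \(2^{-k}\). ∎

Finally, we check that the examples of Theorem 6 do not destroy metastability.

**Theorem 13.** Assume (C1)–(C3). For every \(\varepsilon\in(0,1]\) and \(f:\mathbb N\to\mathbb N\), there is \(\bar n\), depending only on ε, \(f\) and the parameters, such that every normalized problem has an index \(n\le\bar n\) with
\[
\|s_p-s_q\|\le\varepsilon\qquad(n\le p,q\le n+f(n)).
\]

*Proof.* Let the integer \(N\) bound the number of intervals in Proposition 8(b). Choose \(1=n_0<\dots<n_N\) so that each \([n_i,n_{i+1}]\) contains \(n_i+f(n_i)\) and two of the points \(m_k\). For each problem, one of these \(N\) intervals lies inside a single piece of the partition. That piece is not a cell, so \((s_p)\) has diameter at most ε on it. Take \(\bar n=n_N\). ∎

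**Remark 14.** With the weights in the third row of Table 1, Algorithm 4 is uniformly metastable but has no uniform jump bound. The distinction studied in [7, 8] thus occurs in a standard method with explicit parameters.

We do not claim that the dependence on ε in Theorem 5 is optimal. Our examples are infinite-dimensional, and we leave open both the case of a fixed finite dimension and a full characterization for nonmonotone weights.
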